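# The cost of computing the distance to a prox-regular set from separating balls

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adly, Nacry and Thibault showed that, near an $r$-prox-regular set, the distance from a point to the set is the greatest depth of that point in an open $r$-ball missing the set. For a convex set, separating half-spaces that are far from optimal suffice to compute the distance in logarithmically many steps. We show that this fails for balls, and we measure the loss. Let $S\subset\mathbb R^n$ be $1$-prox-regular, and suppose that a point of $S$ is known within distance $1/2$ of $z$. An oracle either certifies that a query point is within $\varepsilon$ of $S$ or returns a separating unit ball of depth at least $\delta$, where $\delta\le\varepsilon$ and $\varepsilon$ is small. For fixed $n\ge3$, the number of calls needed to find $d_S(z)$ with an error of order $\varepsilon$ is
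$$\delta^{-1/4}\big(1+\varepsilon/\sqrt\delta\big)^{n-5/2},$$
up to a factor of order $\log^2(1/\delta)$. The lower bound holds even for randomized algorithms and constant accuracy. In the plane, $O(\log^3(1/\delta))$ calls suffice. When the guaranteed depth is instead of the order of the $\alpha$-th power of the distance, with $\alpha\ge1$, the cost in dimension $n\ge3$ is polylogarithmic exactly when $\alpha\le2$.

**Mathematics Subject Classification** 49J52 · 90C26 · 90C60

## 1 Introduction

**Context and motivations.** Prox-regular sets go back to H. Federer's sets of positive reach ([9]). Their variational theory was developed by R.A. Poliquin, R.T. Rockafellar and L. Thibault ([19]), among others. Many statements about convex sets remain true for them once half-spaces are replaced by complements of balls. In particular, S. Adly, F. Nacry and L. Thibault ([1, Theorem 7]) proved that if $S$ is $r$-prox-regular and $0<d_S(x)<r$, then $d_S(x)$ is the largest distance from $x$ to the complement of a ball separating $x$ from $S$. The optimal ball has radius $r$. Descriptions of sets by exterior balls have since been pursued in [16,17].

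For convex sets, separation is also a means of computation. Arbitrary separating half-spaces, obtained at well chosen points, determine the distance after logarithmically many steps. This is the center of gravity method of A.Yu. Levin ([15]) and D.J. Newman ([18]). The same principle underlies the equivalence of separation and optimization of M. Grötschel, L. Lovász and A. Schrijver ([10]; see also [13]). Spherical cuts have recently been used for weakly convex constraints by E.M. Bednarczuk, G. Bruccola, J.-C. Pesquet and K. Rutkowski ([4]), while methods such as that of [8] access a prox-regular set directly or through local models. We know of no earlier determination of the number of separating balls needed to compute the distance to a prox-regular set.

**Contributions.** Take $r=1$, and call *depth* of a separating ball or half-space the distance from the separated point to its boundary. We wish to estimate $d_S(z)$, knowing one point of $S\subset\mathbb R^n$ within distance $1/2$ of $z$. The nearest point is then unique. The set is accessible through an oracle which either certifies that $d_S(x)\le\varepsilon$ or separates $x$ with depth at least $\delta\le\varepsilon$. For convex sets and half-spaces, the center of gravity method gives the following facts.

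($\kappa_1$) The number of calls is logarithmic in $1/\delta$.

($\kappa_2$) It is linear in $n$, however small $\delta$ is compared with $\varepsilon$.

($\kappa_3$) It remains logarithmic if the guaranteed depth is any fixed power of $d_S(x)$.

We determine what becomes of these facts for prox-regular sets and unit balls, when $\varepsilon$ is small. Put
$$\mathcal N_n(\varepsilon,\delta):=\delta^{-1/4}\big(1+\varepsilon/\sqrt\delta\big)^{n-5/2}.$$
For fixed $n\ge3$, Theorem 2 shows that a constant multiple of $\mathcal N_n$ calls is necessary, and Theorem 3 matches this bound up to a factor of order $\log^2(1/\delta)$. Thus ($\kappa_1$) fails from dimension three on, although a polylogarithmic bound survives in the plane. For $\delta=\varepsilon$ the lower bound is $\varepsilon^{-1/4}$, and it persists if every returned ball must touch $S$ (Proposition 1).

Concerning ($\kappa_2$), the cost is polynomial in $n$ when $\delta=\varepsilon$ (Proposition 2), but the dimension enters the exponent when $\delta$ is much smaller than $\varepsilon^2$. Concerning ($\kappa_3$), a depth of order $d_S(x)^\alpha$ leads, for accuracy $\varepsilon$, to the cost $\varepsilon^{-(n-2)(\alpha-2)^+/2}$ up to logarithms (Theorem 4).

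Only oracle calls are counted throughout. An oracle may choose among its admissible answers according to the earlier queries. In Theorem 2 this freedom is needed only when $\varepsilon>16\sqrt\delta$.

The lower bound combines two known ideas. The first is that every closed subset of a hyperplane is an intersection of complements of unit balls (see, e.g., [7]). The second is to hide a path, as is done for local search in [2,21]. Closest to our argument is that of S. Bubeck and D. Mikulincer ([6]), who use unpredictable walks in the sense of [5]. Our path must have bounded curvature, and we take an integrated random walk.

**Organization.** Section 2 fixes the model and collects the tools. Sections 3 and 4 contain the lower and the upper bounds. Section 5 deals with ($\kappa_3$).

## 2 Notation and preliminaries

We work in the Euclidean space $\mathbb R^n$, $n\ge2$, with basis $e_1,\dots,e_n$. Open and closed balls are written $B(x,\rho)$ and $B[x,\rho]$, and $\mathbb B:=B[0,1]$. The constants in $O(\cdot)$ are absolute. Those in $\lesssim$ and $\asymp$ depend only on $n$, as does the meaning of "small", unless stated otherwise.

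### 2.1 Prox-regularity

A nonempty closed set $S$ is $r$-prox-regular if and only if
$$\langle v,s'-s\rangle\le\frac1{2r}\|v\|\,\|s'-s\|^2\tag{1}$$
for all $s,s'\in S$ and all proximal normals $v$ to $S$ at $s$. The metric projection $P_S$ is then well defined and continuous on $\{d_S<r\}$ (see [1, Theorem 1]). After a dilation, **we always take $r=1$**.

**Remark 1** Inequality (1) is automatic if $\|s'-s\|\ge2$. It also holds if some curve in $S$ leaves $s$ with a velocity $\zeta$ such that $\|s'-s-\zeta\|\le\frac12\|s'-s\|^2$, because $\langle v,\zeta\rangle\le0$. □

The following estimates are standard.

**Lemma 1** *Let $S$ be $1$-prox-regular.*

(a) *If $d:=d_S(x)<1$ and $s\in S$, then $\|x-s\|^2\ge d^2+(1-d)\|s-P_S(x)\|^2$.*

(b) *If $\rho<1$, then $d_S\le\rho^2$ on $\mathrm{co}(S\cap B[y,\rho])$.*

(c) *If $s_0,s_1\in S$, $D:=\|s_1-s_0\|<2$ and $\lambda\in[0,1]$, then $d_S((1-\lambda)s_0+\lambda s_1)\le\lambda D^2/2$.*

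**Proof** With $p:=P_S(x)$, inequality (1) gives $\langle x-p,s-p\rangle\le\frac d2\|s-p\|^2$, which is (a).

Let $x=\sum\lambda_is_i$ be a convex combination of points of $S$ with $\Sigma:=\sum\lambda_i\|s_i-x\|^2<1$. Then $d^2\le\Sigma$, and averaging the preceding inequality gives $d\le\frac12(\Sigma+d^2)$. In (b) we have $\Sigma\le\rho^2$. In (c) we have $\Sigma=\lambda(1-\lambda)D^2$ and $d\le\lambda D$. □

### 2.2 Separating balls and oracles

A *separating ball* at $x$ is a ball $B(c,1)$ that contains $x$ and misses $S$. Its *depth* is $1-\|x-c\|$. If the depth is at least $\delta$, expanding $\|s-c\|^2\ge1$ gives
$$\langle c-x,s-x\rangle\le\tfrac12\big(\|s-x\|^2-\delta\big)\quad\text{for all }s\in S.\tag{2}$$
We use the following part of [1, Theorem 7].

**Theorem 1** *If $S$ is $1$-prox-regular and $0<d_S(x)<1$, the greatest depth of a separating ball at $x$ is $d_S(x)$. It is attained for $c=P_S(x)+(x-P_S(x))/d_S(x)$.*

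When $d_S(x)\ge1$, the ball $B(x,1)$ separates with depth $1$. Hence an admissible answer always exists in the next definition.

**Definition 1** Let $0<\delta\le\varepsilon<1$. An *$(\varepsilon,\delta)$-oracle* for $S$, called at $x$, either answers *near*, which is admissible only if $d_S(x)\le\varepsilon$, or returns a separating ball at $x$ of depth at least $\delta$.

In the *distance problem*, one is given $a,z\in\mathbb R^n$ with $\|z-a\|\le1/2$, together with an oracle for an unknown $1$-prox-regular set $S$ containing $a$. One has to estimate $d_S(z)$. A (measurable) randomized algorithm *has accuracy $\Delta$* if, for every such set and every oracle for it, its error is at most $\Delta$ with probability at least $2/3$. We write $L:=\log(1/\delta)$.

### 2.3 Tools from convex geometry

We need four classical facts. Here $P\subset\mathbb R^n$ is a convex body.

- A half-space whose boundary contains the centroid of $P$ contains at most the fraction $1-1/e$ of its volume ([11]).
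- Some affine image of $P$ lies between $\mathbb B$ and $n\mathbb B$ ([12]).
- If $\ell$ is the length of a longest chord of $P$ in some direction, and $\Pi$ is the $(n-1)$-volume of its projection along that direction, then $\ell\Pi/n\le\mathrm{vol}\,P\le\ell\Pi$. The first inequality follows by Steiner symmetrization.
- If the $\zeta_l$ are independent and uniform on $[-\frac12,\frac12]$, the density of $\sum a_l\zeta_l$ is at most $\sqrt2\,(\sum a_l^2)^{-1/2}$ ([3]).

The center of gravity method will be used in the following form.

**Lemma 2** *Let $V$ be a closed ball of radius $\rho$ and let $\mu>0$. One can choose points $x_1,\dots,x_M\in V$, with $M=O(n\log(2+\rho/\mu))$, receiving an arbitrary $u_k\in\mathbb B$ after choosing $x_k$, in such a way that every $s\in V$ satisfies $\langle u_k,s-x_k\rangle>-\mu$ for some $k$.*

**Proof** We may assume that no $u_k$ vanishes. Put $V_0:=V$. Let $x_k$ be the centroid of $V_{k-1}$, and let $V_k:=V_{k-1}\cap\{\langle u_k,\cdot-x_k\rangle\le0\}$. If $s$ violates the conclusion, then $V_M$ contains $s+\kappa(V-s)$ with $\kappa:=\min\{1,\mu/(2\rho)\}$. Thus $\kappa^n\le(1-1/e)^M$, which is false for a suitable $M$ of the stated order. □

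On regions of size $\sqrt\delta$, balls are as good as half-spaces.

**Lemma 3** *Let $V$ be a closed ball of radius at most $\sqrt\delta/4$, with $\delta\le1/2$, and let $b\in\mathbb R^n$. There is a procedure making $O(nL)$ calls, all in $V$, with the following property. If $S\cap V\ne\emptyset$, some call is answered near, and a closest point $q$ to $b$ among those so answered satisfies $\|q-b\|\le d(b,S\cap V)+\delta$.*

**Proof** Apply Lemma 2 with $\mu=\delta/4$. If the answer at $x_k$ is $B(c,1)$, take $u_k=c-x_k$. By (2), $\langle u_k,s-x_k\rangle\le-\mu$ for all $s\in S\cap V$. If the answer is *near*, let $u_k$ be a subgradient of $\|\cdot-b\|$ at $x_k$. For $s\in S\cap V$, the index given by Lemma 2 must be of the second kind, and then $\|x_k-b\|<\|s-b\|+\mu$. □

## 3 Lower bounds

Let $n\ge3$. We write $x=(w,t)$ with $t\in\mathbb R$ and $w=(\sigma,\omega)\in W:=\mathbb R\times\mathbb R^{n-2}$. We identify $W$ with the hyperplane $\{t=0\}$ and call $\sigma$ the *abscissa*.

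The *vertical ball* of depth $\delta$ at $x$ is $B(x\pm(1-\delta)e_n,1)$, with the sign $+$ exactly when $t\ge0$. Its trace on $W$ is contained in $B[w,\sqrt{2\delta}]$, and it is empty if $|t|\ge\delta$. Such a ball says little about a subset of $W$, so we hide an arc there.

Let $m$ be an even integer and $h:=1/(2m)$. Let $\xi_1,\dots,\xi_m$ be independent and uniform on the cube $(n-2)^{-1/2}[-\frac12,\frac12]^{n-2}$. For $0\le k\le m$, put
$$\psi(\sigma):=\sum_{l=1}^m\xi_l\int_{(l-1)h}^{lh}(\sigma-u)^+\,du,\qquad K_k:=\{(\sigma,\psi(\sigma)):0\le\sigma\le kh\}\subset W.\tag{3}$$
The arc $K_k$ depends only on $\xi_1,\dots,\xi_k$. The map $\psi'$ is $\frac12$-Lipschitz and $\|\psi'\|\le\frac14$. By Taylor's formula and Remark 1, each $K_k$ is $1$-prox-regular.

Fix $\varrho\in\,]0,h]$. The *rank* of $w\in W$ is the least $k$ such that $K_m\cap B[w,\varrho]\subset K_k$. A *search with threshold* $T\in\{1,4\}$ produces probes $w_1,\dots,w_N\in W$ and integers $0=k_0\le k_1\le\dots\le k_N$ as follows.

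- The probe $w_i$ is a measurable function of $k_1,\dots,k_{i-1}$ and of the $\xi_l$ with $l\le k_{i-1}$.
- If the rank of $w_i$ is at least $k_{i-1}+T$, then $k_i$ equals this rank. Otherwise $k_i=k_{i-1}$.

The next lemma shows that a search cannot gain much by guessing far ahead.

**Lemma 4** *Let $J$ be the sum of those increments $k_i-k_{i-1}$ that are at least $4$, and let $\beta:=(\varrho/h^2)^{n-2}$. Then $\mathbb EJ\lesssim\sqrt{Nm\beta}$.*

**Proof** Consider the pairs $(k,j)$ in which $j\in\{1,2,4,\dots\}$, $k\ge0$ is a multiple of $j$, and $k+j\le m$. There are at most $m/j$ pairs for each $j$. Put $I_{k,j}:=[(k+2j)h,(k+8j)h]$.

Suppose that $k_i-k_{i-1}\ge4$. Choose $j$ with $4j\le k_i-k_{i-1}<8j$, and let $k$ be the least multiple of $j$ with $k\ge k_{i-1}$. We say that the $i$-th probe *marks* $(k,j)$. Since $k_{i-1}\le k<k_i$, no pair is marked twice. Moreover $k+3j<k_i<k+8j$, and $B[w_i,\varrho]$ contains a point of $K_m$ with abscissa in $](k_i-1)h,k_ih]$. Therefore $w_i=(\sigma,\omega)$ satisfies
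$$\sigma\in I_{k,j}\quad\text{and}\quad\|\omega-\psi(\sigma)\|\le2\varrho.\tag{4}$$

For $\sigma\in I_{k,j}$, the coefficients of $\xi_{k+1},\dots,\xi_{k+j}$ in (3) are at least $jh^2$. Conditionally on $\xi_1,\dots,\xi_k$, the coordinates of $\psi(\sigma)$ are thus independent, with densities $\lesssim j^{-3/2}h^{-2}$. Hence a point that is a function of $\xi_1,\dots,\xi_k$ satisfies (4) with probability $\lesssim\beta j^{-3/2}$.

Fix $q>0$. Call $(k,j)$ *crowded* if more than $qj^{5/4}$ probes have their abscissa in $I_{k,j}$. For a given $j$, an abscissa belongs to at most seven of these intervals. So there are at most $7N/(qj^{5/4})$ crowded pairs with that $j$.

To treat the other pairs, run the same search with ranks computed from $K_k$ instead of $K_m$. This truncated search depends only on $\xi_1,\dots,\xi_k$. If $k_{i-1}\le k$ in the true search, the two searches have the same first $i$ probes. Indeed, an earlier probe of true rank at most $k$ has the same rank in both. An earlier probe of true rank greater than $k$ must have fallen short of the threshold, and its truncated rank, being smaller, falls short too.

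Consequently, if $(k,j)$ is marked and not crowded, then (4) holds for one of the first $\lfloor qj^{5/4}\rfloor$ probes of the truncated search that have abscissa in $I_{k,j}$. This event has probability $\lesssim q\beta j^{-1/4}$. A marked pair accounts for an increment smaller than $8j$, so
$$\mathbb EJ\lesssim\sum_{j=1,2,4,\dots}j\Big(\frac N{qj^{5/4}}+\frac mj\,q\beta j^{-1/4}\Big)\lesssim\frac Nq+qm\beta .$$
It remains to take $q=\sqrt{N/(m\beta)}$. □

We can now prove that ($\kappa_1$) does not extend to balls.

**Theorem 2** *For each $n\ge3$ there is $c_n>0$ with the following property. If $0<\delta\le\varepsilon\le c_n$, every randomized algorithm of accuracy $1/12$ for the distance problem with $(\varepsilon,\delta)$-oracles makes at least $c_n\,\mathcal N_n(\varepsilon,\delta)$ calls in the worst case. This holds even if $S$ is known to be a compact $C^{1,1}$ arc in a given hyperplane.*

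**Proof** Put $\eta:=\max\{\varepsilon,\sqrt\delta\}$ and $\varrho:=4\sqrt\delta$. Choose an even $m$ with $2/\sqrt\eta\le m\le4/\sqrt\eta$. For small $\varepsilon$ we have $m\ge12$, $\varrho\le h$ and
$$m/\beta\asymp\eta^{-1/2}(\eta/\sqrt\delta)^{n-2}\asymp\mathcal N_n(\varepsilon,\delta).$$
Take $a=0$ and $z=\frac12e_1$. Then
$$d(z,K_m)\le\|\psi(\tfrac12)\|\le\tfrac1{16},\qquad d(z,K_{m/2})\ge\tfrac14,$$
so no number is within $1/12$ of both distances. We describe an oracle for $K_m$. Let $x=(w,t)$ be the $i$-th query, and regard $w$ as the $i$-th probe.

**Case 1: $\varepsilon\le16\sqrt\delta$.** Take $T=1$. If $|t|\ge\delta$ or if $B[w,\varrho]$ misses $K_m$, return the vertical ball of depth $\delta$. Otherwise answer *near* if $d(x,K_m)\le\varepsilon$, and return the ball of Theorem 1 if not. The answer depends only on $x$ and on $K_m\cap B[w,\varrho]=K_{k_i}\cap B[w,\varrho]$. In this case $k_N\le3N+J$ and $\beta\asymp1$.

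**Case 2: $\varepsilon>16\sqrt\delta$.** Take $T=4$, so that $k_N=J$. The rank of $w$ is at most $k':=\min\{k_i+3,m\}$. Let $\widehat K$ be the arc $K_{k_i}$ continued along the tangent of $\psi$ at $k_ih$ up to the abscissa $k'h$. Its Hausdorff distance from $K_{k'}$ is at most $\frac14(3h)^2\le\varepsilon/4$.

Answer *near* if $|t|<\delta$ and $d(w,\widehat K)\le\varepsilon/2$. This is admissible because $\delta\le\varepsilon/4$. Otherwise return the vertical ball of depth $\delta$. This is admissible too. Indeed, if $|t|<\delta$, then $d(w,K_{k'})>\varepsilon/4>\varrho$, so $B[w,\varrho]$ misses $K_m$.

**Conclusion.** In both cases the $i$-th answer is a function of the query, of $k_i$ and of the $\xi_l$ with $l\le k_i$. Once its random choices are fixed, an algorithm making $N$ calls therefore defines a search. If $N\le c_n\mathcal N_n$ with $c_n$ small, Lemma 4 gives $\mathbb Ek_N\le m/20$. Hence $k_N\le m/4$ with probability at least $4/5$.

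As long as $k_i\le m/4$, the answers above are also admissible for $K_{m/2}$. The balls miss this smaller arc, and each answer *near* is justified by a point of $K_{k_i+3}\subset K_{m/2}$. Let the oracle for $K_{m/2}$ give these same answers while $k_i\le m/4$, and any admissible ones afterwards. (In Case 1 it can simply apply the same rule to $K_{m/2}$.)

The two runs then coincide with probability at least $4/5$. Their success probabilities, averaged over the $\xi_l$, add up to at most $6/5<4/3$. So the algorithm does not have accuracy $1/12$. □

The vertical balls need not touch $S$. In contrast, the representation in [1, Theorem 5] covers $\{0<d_S<2\}$ by *supporting* balls, that is, balls $B(c,1)$ with $d_S(c)=1$. Requiring such balls does not remove the obstruction.

**Proposition 1** *Let $n\ge3$ and let $\varepsilon$ be small. On the class of all $1$-prox-regular sets, accuracy $1/12$ requires $\gtrsim\varepsilon^{-1/4}$ calls, even for $(\varepsilon,\varepsilon)$-oracles that return only supporting balls and whose answers depend only on the current query.*

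**Proof** Keep the parameters of Case 1 with $\delta=\varepsilon$. For $K=K_m$ or $K=K_{m/2}$, put
$$g(w):=\max\{2-\varepsilon,\;2-\tfrac14d_K^2(w)\},\qquad E^\pm:=\{(w,t):\pm t\ge g(w)\},$$
and let $S:=K\cup E^+\cup E^-$. Then $d_S(z)=d_K(z)$.

The three pieces are at mutual distance at least $2$, since $\rho^2+(2-\rho^2/4)^2\ge4$ for every $\rho$. The function $g+\frac14\|\cdot\|^2$ is convex. So, for $s=(w,t)$ and $s'=(w',t')$ in $E^\pm$, the curve
$$\lambda\mapsto s+\lambda(s'-s)\pm\tfrac14\lambda(1-\lambda)\|w'-w\|^2e_n,\qquad\lambda\in[0,1],$$
stays in $E^\pm$. By Remark 1, $S$ is $1$-prox-regular.

Let $x=(w,t)$ be a query, with $t\ge0$ by symmetry. Suppose first that $d_K(w)\ge2\sqrt\varepsilon$, so that $g(w)=2-\varepsilon$. Answer *near* if $t\ge2-2\varepsilon$. Otherwise return the unit ball centered at $(w,1-\varepsilon)$. It has depth at least $\varepsilon$, misses $S$, and touches $S$ at $(w,2-\varepsilon)$.

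Suppose now that $d_K(w)<2\sqrt\varepsilon$. Then $d:=d_S(x)\le1+2\sqrt\varepsilon$. Answer *near* if $d\le\varepsilon$. Otherwise let $p$ be the lexicographically first nearest point of $S$, and return $B(p+(x-p)/d,1)$. By (1) this is a supporting ball, and its depth is $\min\{d,2-d\}\ge\varepsilon$.

Since $2-\varepsilon\le g\le2$, a nearest point $(w',t')$ of $E^+$ to $x$ satisfies
$$\|w'-w\|^2\le\big((2-t)^+\big)^2-\big((2-\varepsilon-t)^+\big)^2\le4\varepsilon.$$
Further, $g(w')$ depends only on $K\cap B[w',2\sqrt\varepsilon]$. Every answer thus depends only on $x$ and on $K\cap B[w,\varrho]$, where $\varrho=4\sqrt\varepsilon$. The conclusion of the proof of Theorem 2 applies. □

## 4 Upper bounds

Let $n\ge2$, and fix an instance of the distance problem. Put $f:=\|\cdot-z\|$ and $\mathrm{gap}(y):=f(y)-d_S(z)$. For $\gamma\in\,]0,1]$ and $0<\tau\le\gamma^2/4$, we call $y'$ a *$(\tau,\gamma)$-step from $y$* if $d_S(y')\le\tau$ and
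$$f(y')\le\tfrac12\big(f(y)+f(s)\big)+2\tau\quad\text{for all }s\in S\cap B[y,\gamma\sqrt\tau].\tag{5}$$
We first count the steps needed, and then show how to perform them.

**Lemma 5** *Suppose that $d_S(y)\le\tau$, $f(y)\le\frac12$ and $\mathrm{gap}(y)\le G$, where $G>0$. Perform $\lceil400\gamma^{-1}\sqrt{G/\tau}\,\rceil$ successive $(\tau,\gamma)$-steps, keeping each time whichever of the old and the new point has the smaller value of $f$. The final gap is at most $10^6\gamma^{-2}\tau$.*

**Proof** Suppose that the current point $y$ has gap $g\ge10^6\gamma^{-2}\tau$. Put $s_0:=P_S(y)$, $p:=P_S(z)$, $t:=f(s_0)\le\frac34$, $d:=d_S(z)\le\frac12$ and $D:=\|s_0-p\|<2$. Then $g/2\le t-d\le2g$, and Lemma 1(a) gives $D^2\le2(t^2-d^2)\le9g$.

Let $\lambda:=\frac\gamma{12}\sqrt{\tau/g}\le\frac14$, $x:=(1-\lambda)s_0+\lambda p$ and $s:=P_S(x)$. Then $\|s-y\|\le\tau+2\lambda D\le\gamma\sqrt\tau$. Since $1-\lambda\ge t$,
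$$f(x)\le\frac{t^2+f(x)^2}{2t}=t-\frac{\lambda(t^2-d^2)+\lambda(1-\lambda)D^2}{2t}\le t-\frac{\lambda g}4-\frac{\lambda D^2}2 .$$
Lemma 1(c) now gives $f(s)\le f(y)+\tau-\lambda g/4$. By (5),
$$\mathrm{gap}(y')\le g+\tfrac52\tau-\tfrac\gamma{96}\sqrt{\tau g}\le g-\tfrac\gamma{200}\sqrt{\tau g}\le\big(\sqrt g-\tfrac\gamma{400}\sqrt\tau\big)^2 .$$
The stated number of steps therefore suffices. □

Longer steps require a way to recognize points at a larger distance $\eta$ from $S$. The next lemma provides one. Sorting boundary points by their normals, as in its proof, is a familiar device (see, e.g., [20, Theorem 5.9]). Put $A:=7\sqrt n$.

**Lemma 6** *Let $\eta\ge\varepsilon$ be small and let $\|x-z\|\le1$. There is a test making $\lesssim(1+\eta/\sqrt\delta)^{n-2}L$ calls that accepts $x$ if $d_S(x)\le2\eta$ and rejects $x$ if $d_S(x)>A\eta$.*

**Proof** Accept at once if $\|x-a\|\le3\eta$. Otherwise put $Q:=x+[-3\eta,3\eta]^n$, and treat in turn each hyperplane
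$$H=\{w\in\mathbb R^n:\langle e_i,w-x\rangle=l\eta/(3\sqrt n)\},\qquad1\le i\le n,\quad l\in\mathbb Z,\quad|l|\le9\sqrt n .$$

Generation $0$ consists of the cube $H\cap Q$. Call the oracle at the center of every cube of generation $k$, and let $U$ be the union of all balls received so far for $H$. A cube *survives* if it is not contained in $U$. Generation $k+1$ is obtained by dividing each survivor into $2^{n-1}$ equal closed cubes.

Abandon $H$ if generation $k$ has more than $C2^{k(n-2)}$ survivors, where $C=C(n)$ is fixed below. At the first generation whose cubes have diameter at most $\sqrt\delta/2$, apply Lemma 3 to the ball circumscribed about each survivor, and stop. Accept $x$ as soon as any call is answered *near*, and reject $x$ if this never happens.

Only generations with $2^k\lesssim1+\eta/\sqrt\delta$ occur, which gives the bound on the number of calls. All calls lie in $B[x,6\sqrt n\,\eta]$, so acceptance implies $d_S(x)\le A\eta$.

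Suppose that $d_S(x)\le2\eta$ and $\|x-a\|>3\eta$. Then $s_0:=P_S(x)$ satisfies $\eta<\|s_0-a\|<2$, so $P_S$ maps the segment $[s_0,a]$ onto a path in $S$. Stop this path at its first point $s_1$ at distance $\eta$ from $s_0$. The stopped path lies in $Q$, and some coordinate of $s_1-s_0$, say the $i$-th, has modulus at least $\eta/\sqrt n$. So one of our hyperplanes $H$ separates $s_0$ from $s_1$ and is at distance at least $\eta/(3\sqrt n)$ from both. It contains a point of $S\cap Q$, and cubes containing that point always survive. By Lemma 3, it remains to show that this $H$ is not abandoned.

As long as no call is answered *near*, each survivor meets both $U$ and its complement. It thus contains a point $w\notin U$ with $\|w-c\|=1$ for one of the received centers $c$. Write $c-w=\nu+\zeta e_i$ with $\nu\perp e_i$. We have
$$\langle\nu+\zeta e_i,w'-w\rangle\le\tfrac12\|w'-w\|^2\quad\text{for all }w'\notin U.\tag{6}$$
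Taking $w'=s_0$ or $w'=s_1$, according to the sign of $\zeta$, gives
$$\frac{|\zeta|}{3\sqrt n}-6\sqrt n\,\|\nu\|\le18n\eta .$$
Since $\|\nu\|^2+\zeta^2=1$ and $\eta$ is small, this forces $\|\nu\|\ge1/(100n)$.

Divide these points $w$ into $\lesssim1$ classes, in each of which the vectors $\nu$ differ by at most $1/(400n)$. Let $\nu_0$ be one of the vectors of a class. For $w,w'$ in that class, (6) applied at both points yields
$$|\langle\nu_0,w'-w\rangle|\le\Big(\frac1{400n}+3\sqrt n\,\eta\Big)\|w'-w\|\le\tfrac12\|\nu_0\|\,\|w'-w\| .$$
On this class, the orthogonal projection onto the $(n-2)$-dimensional space $\{e_i,\nu_0\}^\perp$ therefore shrinks distances by a factor of at most $2$. Hence the class is covered by $\lesssim2^{k(n-2)}$ sets of diameter $2^{-k}\eta$, and it meets $\lesssim2^{k(n-2)}$ cubes of generation $k$. Summing over the classes gives a constant $C$ for which $H$ is never abandoned. □

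To turn the test into a step, we enlarge a convex hull until its volume can no longer be doubled, in the manner of Lenstra's rounding procedure ([14]).

**Lemma 7** *Let $\eta\ge\varepsilon$ be small, $\tau:=A\eta$ and $\gamma:=1/(4\sqrt A)$. From any $y$ with $d_S(y)\le2\tau$ and $f(y)\le\frac12$, one can compute a $(\tau,\gamma)$-step with*
$$\lesssim\Theta(\eta,\delta):=(1+\eta/\sqrt\delta)^{n-2}\log^2(1/\delta)$$
*calls.*

**Proof** Put $\rho:=\gamma\sqrt\tau=\sqrt\eta/4$. Since $\eta$ is small, $3\tau\le\rho$. Consider the convex sets
$$V:=B[y,2\rho]\cap\{f\le f(y)+3\tau\},\quad K:=\mathrm{co}(S\cap B[y,3\rho]),\quad Z:=V\cap\{d_K\le\eta\}.$$
Only $V$ is known to the algorithm. By Lemma 1(b), $d_S\le2\eta$ on $Z$, so the test accepts all points of $Z$. Conversely, an accepted point of $V$ satisfies $d_S\le\tau$, and hence $d_K\le\tau$.

Let $b$ run through an $\eta/2$-net of $B[y,2\tau]$ with $\lesssim1$ points. For each $b$, start from $P:=B[b,\eta/2]\subset V$ and repeat the following round, in which $\kappa:=1/(2A)$ and $\|\cdot\|_P$ is the norm with unit ball $P-P$.

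Choose a set $F$ of $\lesssim1$ points that meets every set
$$w+\tfrac\kappa2(P-b),\qquad\|w-b\|_P\le2n+1.\tag{7}$$
A grid will do, in coordinates where $\mathbb B\subset P\subset n\mathbb B$. Test all points of $F\cap V$. If some accepted point $x$ has $\|x-b\|_P\ge2n$, replace $P$ by $\mathrm{co}(P\cup\{x\})$ and start a new round. Otherwise pass to the next $b$.

A replacement multiplies the longest chord in the direction $x-b$ by at least $2n$, so it at least doubles the volume. Since $P\subset V$, there are $\lesssim L$ rounds. Output an accepted point $y'$ with the least value of $f$.

To check (5), take $b$ with $\|b-P_S(y)\|\le\eta/2$, and consider its last round. We have $d_K(b)\le\eta/2$ and $d_K\le\tau$ on $P$. By convexity of $d_K$, the set $P^-:=b+\kappa(P-b)$ is contained in $Z$. Let $s$ minimize $f$ on $S\cap B[y,\rho]$. Then $s\in Z$.

For $s'\in[b,s]$ with $\|s'-b\|_P\le4n+2$, the set $\frac12(s'+P^-)$ lies in $Z$ and has the form (7). It thus contains an accepted point $x\in F$. If $\|s'-b\|_P=4n+2$, then $\|x-b\|_P\ge2n$, which is impossible in the last round. Hence $\|s-b\|_P<4n+2$, and we may take $s'=s$. This gives
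$$f(y')\le f(x)\le\tfrac12\big(f(s)+f(y)+3\tau\big),$$
and (5) follows. □

We now show that Theorem 2 is sharp up to logarithms and that its restriction $n\ge3$ is necessary.

**Theorem 3** *Let $n\ge2$ and $0<\delta\le\varepsilon$, with $\varepsilon$ small. Given an $(\varepsilon,\delta)$-oracle in the distance problem, a deterministic algorithm finds a point $y$ with $d_S(y)\lesssim\varepsilon$ and $\big|\,\|z-y\|-d_S(z)\big|\lesssim\varepsilon$. The number of calls is*
$$\lesssim\mathcal N_n(\varepsilon,\delta)\log^2(1/\delta)\quad\text{if }n\ge3,\qquad\lesssim\log^3(1/\delta)\quad\text{if }n=2.$$

**Proof** Let $\eta_j:=2^{k-j}\varepsilon$ for $0\le j\le k$, where $\eta_0$ is small and is chosen below. Put $\tau_j:=A\eta_j$. Starting from $a$, Lemmas 5 and 7 give, after $\lesssim\eta_0^{-1/2}$ steps, a point $y$ satisfying for $j=0$
$$d_S(y)\le\tau_j,\qquad f(y)\le\tfrac12,\qquad\mathrm{gap}(y)\le10^6\gamma^{-2}\tau_j.\tag{8}$$

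Suppose that (8) holds for $j-1$, and make one $(\tau_j,\gamma)$-step. By (5) with $s=P_S(y)$, it increases $f$ by at most $3\tau_j$. Replace the new point by $a$ if its value of $f$ exceeds $\frac12$. The gap is now $\lesssim\tau_j$, so $\lesssim1$ further steps give (8) for $j$.

For $j=k$ we obtain the required point, since $\mathrm{gap}(y)\ge-d_S(y)$. The total number of calls is
$$\lesssim\eta_0^{-1/2}\,\Theta(\eta_0,\delta)+\sum_{j=1}^k\Theta(\eta_j,\delta).\tag{9}$$

If $n=2$, take $\eta_0\asymp1$. Then $\Theta=L^2$ and $k\lesssim L$.

If $n\ge3$, take the least $k\ge0$ with $\eta_0\ge\sqrt\delta$. Then $\eta_0\asymp\max\{\varepsilon,\sqrt\delta\}$. Either $k=0$, or $k\lesssim L\lesssim\delta^{-1/4}\asymp\eta_0^{-1/2}$. In both cases (9) is $\lesssim\eta_0^{-1/2}\Theta(\eta_0,\delta)\asymp\mathcal N_nL^2$. □

The constants in Theorem 3 grow quickly with $n$. For $\delta=\varepsilon$ this can be avoided by computing approximate normals.

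**Proposition 2** *Let $\varepsilon$ be smaller than a suitable absolute constant. With an $(\varepsilon,\varepsilon)$-oracle, the distance problem in $\mathbb R^n$ can be solved deterministically, with error $O(\varepsilon)$, in $O(n^2\varepsilon^{-1/4}\log^3(1/\varepsilon))$ calls.*

**Proof** Put $\tau:=\sqrt\varepsilon/4$, $\gamma:=10^{-3}$ and $\rho:=\gamma\sqrt\tau$. To *examine* $x$ means to apply Lemma 3 with $V=B[x,\tau]$ and $b=x$. If $d_S(x)\le\tau$, this yields $q\in B[x,\tau]$ with $d_S(q)\le\varepsilon$ and $\|q-x\|\le d_S(x)+\varepsilon$. Call $x$ *close* if its examination yields a point $q$ with $\|q-x\|\le\tau/2$. Close points satisfy $d_S\le\tau/2+\varepsilon$, and the others satisfy $d_S>\tau/2-\varepsilon$.

Let $d_S(y)\le\tau$, and let $y_0$ be the point obtained by examining $y$. It is close. Suppose that $x\in B[y,\rho]$ is not close. By bisection on $[y_0,x]$, $O(L)$ examinations give a close point $x'$ within $\varepsilon$ of a point that is not close. Thus $d:=d_S(x')\in[0.4\tau,0.6\tau]$.

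Let $q$ be the point obtained by examining $x'$, and let $p:=P_S(x')$. Since $\|x'-P_S(q)\|\le d+2\varepsilon$, Lemma 1(a) gives $\|P_S(q)-p\|^2\le5\tau\varepsilon$. Hence $\|q-p\|\le3\sqrt{\tau\varepsilon}=12\tau^{3/2}$. The unit vectors $u$ and $v$ in the directions $x'-q$ and $x'-p$ then satisfy $\|u-v\|\le2\|q-p\|/d\le60\sqrt\tau$. For $s\in S\cap B[y,\rho]$, inequality (1) gives
$$\langle u,s-x'\rangle\le\tfrac12\|s-p\|^2-d+\|u-v\|\,\|s-x'\|\le\tfrac92\rho^2-0.4\tau+120\rho\sqrt\tau\le-\tfrac\tau4 .$$
The choice $s=P_S(y_0)$ shows that $\langle u,y_0-x'\rangle<0$, whence $\langle u,x-x'\rangle\ge0$. Therefore $\langle u,s-x\rangle\le-\tau/4$ for all $s\in S\cap B[y,\rho]$.

Apply Lemma 2 on $B[y,\rho]$ with $\mu=\tau/4$. Use this vector $u$ at points that are not close, and a subgradient of $f$ at close points. As in Lemma 3, we find a close point $y'$ with $f(y')\le\min_{S\cap B[y,\rho]}f+\tau/4$. The minimum is at most $f(y)+\tau$, so $y'$ is a $(\tau,\gamma)$-step. It costs $O(n^2L^3)$ calls.

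By Lemma 5, $O(\tau^{-1/2})=O(\varepsilon^{-1/4})$ such steps from $a$ bring the gap to $O(\tau)$. Replace the current point by the result of its examination, or by $a$ if that result has $f>\frac12$. Now $d_S(y)\le\varepsilon$, and the gap is still $O(\tau)$. Lemma 3 with $V=B[y,\sqrt\varepsilon/4]$ and $b=z$ performs an $(\varepsilon,\frac14)$-step. By Lemma 5 again, $O(\sqrt{\tau/\varepsilon})=O(\varepsilon^{-1/4})$ of these steps bring the gap to $O(\varepsilon)$. □

## 5 Inexact maximization of the depth

If the oracle returns the deepest ball of Theorem 1, a single call at $z$ gives $d_S(z)$. We finally ask how inexactly that maximization may be carried out. In this section, constants may depend on $n$ and $\alpha$.

**Definition 2** Let $\alpha\ge1$. An *oracle of order $\alpha$* for $S$ reports that $x\in S$ when this is so. Otherwise it returns a separating ball at $x$ of depth at least $\frac12\min\{1,d_S(x)\}^\alpha$.

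By ($\kappa_3$), every order is harmless for half-spaces. For balls the critical order is $2$.

**Theorem 4** *Let $n\ge2$, $\alpha\ge1$ and $\theta:=\frac12(n-2)(\alpha-2)^+$. Consider the distance problem with oracles of order $\alpha$ and a small accuracy $\varepsilon$.*

(a) *If $\theta=0$, a deterministic algorithm solves it with $\lesssim\log^3(1/\varepsilon)$ calls.*

(b) *If $\theta>0$, a deterministic algorithm solves it with $\lesssim\varepsilon^{-\theta}\log^2(1/\varepsilon)$ calls, and every randomized algorithm needs $\gtrsim\varepsilon^{-\theta}$ calls.*

**Proof** **Upper bounds.** For each $\eta<1$, an oracle of order $\alpha$ simulates an $(\eta,\eta^\alpha/2)$-oracle: answer *near* when $x\in S$ or when the returned depth is smaller than $\eta^\alpha/2$. Run the algorithm of Theorem 3 with $\eta_0\asymp1$, using at level $j$ the oracle simulated for $\eta_j$. We have
$$\Theta(\eta,\eta^\alpha/2)\lesssim\eta^{-\theta}\log^2(1/\eta).$$
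Summing over the levels as in (9) gives both bounds, after $\varepsilon$ has been divided by a constant.

**Lower bound.** Let $n\ge3$ and $\alpha>2$. Take $a=0$, $z=\frac12e_1$ and $\ell:=9\varepsilon$. Let $v$ be uniform on the cap $\{v\in W:\|v\|=1,\ \langle v,e_1\rangle\ge\frac12\}$. Put $S_0:=\{0\}$ and $S_v:=[0,\ell v]$. Then $d(z,S_0)=\frac12$, whereas for small $\varepsilon$
$$d(z,S_v)\le\big(\tfrac14-\tfrac\ell2+\ell^2\big)^{1/2}\le\tfrac12-3\varepsilon .$$

We define an oracle of order $\alpha$ for $S_0$. If $\|x\|>2\ell$, return the unit ball centered at $\max\{1,(1+\ell)/\|x\|\}\,x$. It misses $B[0,\ell]$, and its depth is $\min\{1,\|x\|-\ell\}\ge\frac12\min\{1,\|x\|\}$. If $0<\|x\|\le2\ell$, return the vertical ball of depth $\frac12\|x\|^\alpha$. Its trace on $W$ lies within distance $2\|x\|^{\alpha/2}\le\|x\|/2$ of $x$, so it misses $0$.

Since $d_{S_v}\le d_{S_0}$, each answer is also admissible for $S_v$, unless it is a vertical ball that meets $S_v$. In that event
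$$\big\|v-x/\|x\|\big\|\le4(2\ell)^{\alpha/2-1},$$
which for a given $x$ has probability $\lesssim\varepsilon^\theta$. Let the oracle for $S_v$ copy the one for $S_0$ whenever this is admissible.

The queries made on $S_0$ are independent of $v$. If their number is at most a small multiple of $\varepsilon^{-\theta}$, the runs on $S_0$ and $S_v$ therefore coincide with probability at least $4/5$. As in Theorem 2, the algorithm cannot have accuracy $\varepsilon$. □
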